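# The Value of a Small Surplus over the Quantile Hedging Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility maximization under a quantile hedging constraint is feasible only if the initial capital is at least the quantile hedging price $v$. We ask how much the value function gains when the capital is raised from $v$ to $v+\varepsilon$. In a complete market, under a regularity condition on the law of the benchmark and for utilities that are Hölder continuous of some order in $(1/2,1)$, the gain is $\sqrt{2K\varepsilon}+o(\sqrt\varepsilon)$, where $K$ is a weighted conditional variance. Our main result shows that unhedgeable risk changes this scale. We consider a Black–Scholes market and a lognormal benchmark with a non-traded component of any positive size, whose traded component is not the growth-optimal portfolio. For utilities whose relative risk aversion stays in a compact subset of $(0,1)$, the gain is $(\Gamma+o(1))/\log(1/\varepsilon)$, and we express $\Gamma$ through the terminal value of the quantile hedge. If the Merton weights never equal those that track the benchmark, then $\Gamma>0$, so the value function has no Hölder modulus at the boundary of its domain.

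**Keywords:** Quantile Hedging Constraints; Viability Domain; Incomplete Markets; Boundary Regularity.

*AMS 2020 Subject Classification* Primary, 93E20, 91G10; Secondary, 60J60.

# 1 Introduction

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$. A fund manager with initial capital $y$ controls a non-negative portfolio process

$$Y_t=y+\int_0^t\nu_s^\top(dW_s+\theta_s\,ds),\qquad 0\le t\le T,\tag{1.1}$$

where $\theta$ is the market price of risk. Given a benchmark $G$, a utility $f$ and a level $p\in(0,1)$, she solves

$$V(y,p):=\sup\big\{\mathbb E[f(Y_T)]:\ \mathbb P[Y_T\ge G]\ge p\big\}.\tag{1.2}$$

Bouveret (2018) studied this problem for general Markovian dynamics. She treated it as a state constraint problem on the *viability domain* $\{y\ge v(p)\}$, where the quantile hedging price $v(p)$ is the least capital from which the constraint can be met. Her main results describe $V$ at the extreme values of $p$.

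We are interested in the remaining spatial boundary, $y=v(p)$. There the manager is forced to follow a quantile hedge, whatever her preferences. Our question is what a small amount of freedom is worth, that is, how

$$\Delta(\varepsilon):=V(v(p)+\varepsilon,p)-V(v(p),p)\tag{1.3}$$

behaves as $\varepsilon\downarrow0$. Since $v$ usually has to be computed, $\Delta$ also measures the effect on $V$ of an error in locating the domain.

The existing results on boundaries of this kind are qualitative. Bouchard et al. (2010) obtained a Dirichlet condition when the boundary is smooth and a single control preserves it. Bouchard et al. (2026) treated a smooth expectation constraint with uniformly elliptic dynamics. Bayraktar et al. (2026) gave general conditions under which the value function converges to the value of the boundary problem. In complete markets, problems of the form (1.2) were solved by Lagrangian methods in Basak & Shapiro (2001) and Boyle & Tian (2007). We have not found the rate in (1.3) in this literature.

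We obtain two answers.

(1) In a complete market satisfying Assumption 2.1, with $f$ Hölder continuous of order $\gamma\in(1/2,1)$,
$$\Delta(\varepsilon)=\sqrt{2K\varepsilon}+o(\sqrt\varepsilon),\qquad K=\frac{\operatorname{Var}\big(f(G)-f(0)\,\big|\,HG=v'(p)\big)}{v''(p)},$$
where $H$ is the state-price density. Theorem 3.1 also treats $f(y)=y^\gamma$ with $\gamma\le1/2$.

(2) Let $\theta$ be constant. Let $G$ be lognormal, with traded volatility $\beta\ne\theta$ and non-traded volatility $\eta>0$. If the relative risk aversion $\alpha$ of $f$ stays in a compact subset of $(0,1)$, then
$$\lim_{\varepsilon\downarrow0}\Delta(\varepsilon)\log\frac1\varepsilon=\Gamma:=\frac1{4\eta^2}\,\mathbb E\left[\Big(\log\frac{\hat Y_T}{G}\Big)^2\,\hat Y_T^2\,|f''(\hat Y_T)|\,\Big|\frac{\theta}{\alpha(\hat Y_T)}-\beta\Big|^2;\ \hat Y_T>G\right],\tag{1.4}$$
where $\hat Y_T$ is the terminal value of the quantile hedge, which we show is unique. This is Theorem 3.2.

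When $\Gamma>0$, replacing a surplus $\varepsilon$ by $\varepsilon^2$ therefore only halves its value asymptotically.

The first answer is a second-order form of the Neyman–Pearson argument of Föllmer & Leukert (1999). Conditional variances enter in a similar way in the sensitivity analysis of quantiles by Gouriéroux et al. (2000).

The second answer is harder. The market is of the type studied by Browne (1999), and we have no formula for $v$ or $\hat Y$. We do not assume that $v$ is smooth. Instead we prove a lower bound on the curvature of the minimal expected shortfall, with the exact Gaussian exponent. Its proof combines a scaling argument, in the spirit of Bénilan & Crandall (1981), with the familiar device of revealing part of the noise to the controller (see e.g. Rogers (2007)).

Our results hold for fixed $p$ and linear wealth dynamics. Price impact and non-replicable benchmarks that are not lognormal are not covered.

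Section 2 states and reduces the problem, and Section 3 proves the two laws. The estimates they use are proved in the appendices.

**Notations.** The constants $c,C>0$ may change from line to line. They never depend on $\varepsilon$ or on the portfolio under consideration. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$, and $\varphi$ for the standard normal density. First derivatives of convex functions are right derivatives, and second derivatives are measures.

# 2 Problem Statement and Problem Reduction

## 2.1 Problem statement

The interest rate is zero and all filtrations are augmented. A *portfolio* is a process $Y\ge0$ of the form (1.1), with $\nu$ progressively measurable and $\int_0^T|\nu_s|^2ds<\infty$ a.s. It is *feasible* if $\mathbb P[Y_T\ge G]\ge p$. We fix $p\in(0,1)$ and write $v:=v(p)$. We work under one of the following two assumptions.

**Assumption 2.1** (Complete market). The filtration is generated by $W$, the process $\theta$ is bounded and progressively measurable, and $G\ge0$ is $\mathcal F_T$-measurable. Set
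$$H:=\exp\Big(-\int_0^T\theta_s^\top dW_s-\frac12\int_0^T|\theta_s|^2ds\Big),\qquad \xi:=HG,\qquad \phi:=f(G)-f(0).$$

(1) The utility may depend on the state in an $\mathcal F_T$-measurable way, with $f(0)\in L^1$ and $\phi\in L^2$. For some $\gamma\in(0,1)$ and some random variable $L$ with moments of all orders,
$$0\le f(y')-f(y)\le L(y'-y)^\gamma\qquad\text{whenever }0\le y\le y'.$$

(2) There is $q>0$ with $\mathbb P[\xi\le q]=p$. Near $q$, the variable $\xi$ has a density $\rho$, which is continuous and positive at $q$. The conditional laws $\mu_s$ of $\phi$ given $\xi=s$ have bounded fourth moments for $s$ near $q$, and converge weakly to $\mu_q$ as $s\to q$.

**Assumption 2.2** (Non-replicable benchmark). The filtration is generated by $W$ and an independent scalar Brownian motion $B$. The vector $\theta$ is constant.

(1) $G=\exp(m+\beta^\top W_T-\eta B_T)$, with $m\in\mathbb R$, $\eta>0$ and $k:=\theta-\beta\neq0$.

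(2) The utility is deterministic, continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $f(0)=0$ and $f'>0$. For some $0<\gamma_0\le\gamma<1$,
$$\alpha(y):=-yf''(y)/f'(y)\in[1-\gamma,1-\gamma_0],\qquad y>0.$$

**Remark 2.1.** (1) Assumption 2.1 does not require $f$ to be concave. Assumption 2.2 (2) holds for $f(y)=y^\gamma$. By integration, it implies
$$\lambda^{\gamma_0}f(y)\le f(\lambda y)\le\lambda^\gamma f(y),\qquad\lambda\ge1.\tag{2.1}$$

(2) The dynamics in Assumption 2.2 are of the form considered in Bouveret (2018). They do not satisfy Standing Assumption 3 there, which is a completeness condition. We also require only pathwise square integrability of $\nu$.

## 2.2 Problem reduction

### The complete market

Let Assumption 2.1 hold. By martingale representation, a random variable $X\ge0$ is dominated by the terminal value of a portfolio with capital $y$ if and only if $\mathbb E[HX]\le y$.

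Put $\zeta:=\xi-q$ and $A_0:=\{\zeta\le0\}$. For a feasible portfolio, let $A:=\{Y_T\ge G\}$ and $S:=Y_T-G\mathbf 1_A\ge0$. Then

$$\mathbb E[HY_T]-\mathbb E[\xi;A_0]=\mathbb E[HS]+\mathbb E[|\zeta|;A\triangle A_0]+q(\mathbb P[A]-p).\tag{2.2}$$

The three terms on the right are non-negative. We recover the result of Föllmer & Leukert (1999): $v=\mathbb E[\xi;A_0]$, and the only feasible terminal wealth from $v$ is $\hat Y_T:=G\mathbf 1_{A_0}$. The same formula at nearby levels gives $v'(p)=q$ and $v''(p)=1/\rho(q)$.

### The non-replicable benchmark

Let Assumption 2.2 hold. Define the tracking portfolio $N$ by $dN=N\beta^\top(dW+\theta\,dt)$ and $N_0=1$. Set
$$\mathcal E_t:=e^{\eta B_t-\eta^2t/2},\qquad G_t:=N_t/\mathcal E_t.$$
After a change of monetary unit, which does not affect (1.4), we have $G=G_T$.

Let $\mathbb Q\sim\mathbb P$ be the measure under which $\tilde W_t:=W_t+kt$ and $B$ are independent Brownian motions. By Itô's formula, $Y$ is a portfolio if and only if $M:=Y/N$ is non-negative and equal to $y$ plus a stochastic integral with respect to $\tilde W$.

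We use the funding ratio $R:=Y/G_\cdot=M\mathcal E$ and its logarithm $Z:=\log R$. The process $R$ is a non-negative $\mathbb Q$-local martingale, so zero is absorbing. On $\{Y>0\}$, set $\pi:=\nu/Y$ and $u:=\pi-\beta$. Then

$$dR_t=R_t\big(u_t^\top d\tilde W_t+\eta\,dB_t\big).\tag{2.3}$$

For a horizon $\tau\in[0,T]$ and $r\ge0$, define the minimal expected shortfall and the shortfall of the tracking portfolio:

$$h(\tau,r):=\inf_{R_0=r}\mathbb E[(1-R_\tau)^+]\ \le\ \Pi(\tau,r):=\mathbb E[(1-r\mathcal E_\tau)^+].\tag{2.4}$$

**Lemma 2.1.** *The function $h$ is continuous. It is convex and non-increasing in $r$, and the infimum in (2.4) is attained. The process $h(T-t,R_t)$ is a submartingale for every portfolio, and a martingale for every minimizer.*

**Proof.** Convexity and monotonicity follow from the linearity of (1.1). By Brownian scaling,

$$h(\tau,r)=\inf_M\mathbb E^{\mathbb Q}\Big[e^{\sqrt\tau k^\top\tilde W_1-|k|^2\tau/2}\big(1-rM_1e^{\eta\sqrt\tau B_1-\eta^2\tau/2}\big)^+\Big],\tag{2.5}$$

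where $M$ runs over the non-negative integrals on $[0,1]$ that start from $1$. This set does not depend on $(\tau,r)$, and $z\mapsto(1-e^z)^+$ is bounded and $1$-Lipschitz. Hence $h$ is continuous for $r>0$. The Cauchy–Schwarz inequality gives $1-h(\tau,r)\le C\sqrt r$, which settles $r=0$.

The non-negative random variables dominated by some $M_1$ form a convex set that is closed and bounded in probability (Kramkov & Schachermayer 1999, Proposition 3.1). Every sequence in such a set has a.s. convergent forward convex combinations (Delbaen & Schachermayer 1994, Lemma A1.1). Bounded convergence then gives a minimizer.

The submartingale property is the standard dynamic programming principle for a bounded continuous value function (see e.g. Bouchard & Touzi (2011)). No measurable selection is needed, because the cost of a fixed $M$ in (2.5) is $1$-Lipschitz in $\log r$. For a minimizer, the submartingale has constant expectation. $\square$

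**Theorem 2.1.** *Every minimizer in (2.4) with horizon $T$ satisfies $R_T\notin(0,1)$ a.s. Consequently $v$ is the unique solution of $h(T,v)=1-p$, and the feasible portfolios with capital $v$ are exactly the minimizers for $h(T,v)$.*

**Proof.** Fix $\delta\in(0,1/2)$ and $r\in[\delta,1-\delta]$. The claim $M_\tau=r\big(1+\frac\delta2\operatorname{sign}(k^\top\tilde W_\tau)\big)$ is replicable from $r$. It is independent of $B$, is at most $1-\delta/2$, and has $\mathbb P$-mean at least $r+c_\delta\sqrt\tau$. Since $\mathbb E[(M_\tau\mathcal E_\tau-1)^+]=o(\sqrt\tau)$ uniformly in $r$, we obtain for small $\tau$
$$1-h(\tau,r)\ge r+\tfrac12c_\delta\sqrt\tau.\tag{2.6}$$

Let $R$ be a minimizer and $X:=R_T\wedge1$. By Lemma 2.1 and the Cauchy–Schwarz inequality,
$$1-h(T-t,R_t)=\mathbb E[X|\mathcal F_t]\le\mathbb E^{\mathbb Q}[X|\mathcal F_t]+C\sqrt{T-t}\,\operatorname{Var}(X|\mathcal F_t)^{1/2}.$$
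Here $\mathbb E^{\mathbb Q}[X|\mathcal F_t]\le R_t$, and the conditional variance tends to zero a.s. as $t\uparrow T$. This contradicts (2.6) on $\{\delta<R_T<1-\delta\}$, so that event is null.

For every portfolio, $\mathbb P[R_T\ge1]\le\mathbb E[R_T\wedge1]\le1-h(T,R_0)$. We have just shown that both inequalities are equalities for minimizers. Finally, $h(T,\cdot)$ is convex and goes from $1$ to $0$, so it decreases strictly as long as it is positive. $\square$

We fix a feasible portfolio $\hat Y$ with capital $v$ and write $\hat R,\hat Z,\hat u$ for the associated processes. Define
$$J(\tau,r,r'):=\tfrac12h(\tau,r)+\tfrac12h(\tau,r')-h\big(\tau,\tfrac{r+r'}2\big)\ge0.$$
This quantity does not decrease as $r'$ moves away from $r$. Hence, if $h_{rr}(\tau,\cdot)\ge\kappa$ on $(r-\delta,r+\delta)\cap(0,\infty)$, then
$$J(\tau,r,r')\ge\tfrac\kappa8\,(|r-r'|\wedge\delta)^2\quad\text{for all }r'\ge0.\tag{2.7}$$

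**Corollary 2.1.** *For every $\varepsilon\ge0$, every feasible portfolio with capital $v+\varepsilon$ and every stopping time $\vartheta\le T$,*
$$\mathbb E\big[J(T-\vartheta,\hat R_\vartheta,R_\vartheta)\big]\le C\varepsilon,\qquad\mathbb E[R_T;R_T<1]\le C\varepsilon.\tag{2.8}$$

**Proof.** By convexity, $h(T,v+\varepsilon)\ge1-p-C\varepsilon$. By Lemma 2.1 and feasibility, $h(T-\vartheta,R_\vartheta)$ and $h(T-\vartheta,\hat R_\vartheta)$ both have expectation at most $1-p$. The corresponding expectation for the portfolio $(Y+\hat Y)/2$ is at least $h(T,v+\varepsilon/2)$. This gives the first bound. For the second,
$$\mathbb E[R_T;R_T<1]=\mathbb E[R_T\wedge1]-\mathbb P[R_T\ge1]\le1-h(T,v+\varepsilon)-p.\qquad\square$$

# 3 The Value Function near the Boundary of the Viability Domain

#### Discussion

We first describe informally where the two scales come from.

**In a complete market.** The manager can exchange success states with $\xi$ just below $q$ for failure states with $\xi$ just above $q$. Exchanging a mass $t$ costs an amount of order $t^2$. It changes the expected utility by an amount of order $t$, unless $\phi$ is constant on $\{\xi=q\}$. This gives the square root.

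**With a non-replicable benchmark.** Suppose that $\hat Z=z>0$ when a short time $\tau$ remains. Failure is still possible, with probability roughly $e^{-z^2/(2\eta^2\tau)}$. At the boundary the manager must minimize this probability however small it is, so she holds almost exactly the tracking portfolio. A surplus $\varepsilon$ pays for failure probabilities below $\varepsilon$. It therefore lets her invest as she likes during a final period of length $z^2/(2\eta^2\log(1/\varepsilon))$. The main work is to prove that no other use of the surplus does better.

## 3.1 The square-root law in a complete market

**Theorem 3.1.** *Let Assumption 2.1 hold and set $K:=\rho(q)\operatorname{Var}(\mu_q)$.*

*(1) If $\gamma>1/2$, then $\Delta(\varepsilon)=\sqrt{2K\varepsilon}+o(\sqrt\varepsilon)$.*

*(2) Let $f(y)=y^\gamma$ and $b:=\mathbb E[H^{-\gamma/(1-\gamma)};\hat Y_T=0]$. Then $\Delta(\varepsilon)\sim\sqrt{(2K+b)\varepsilon}$ if $\gamma=1/2$, and $\Delta(\varepsilon)\sim b^{1-\gamma}\varepsilon^\gamma$ if $\gamma<1/2$.*

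**Proof.** Let $\bar\phi$ be the mean of $\mu_q$ and put $\psi:=\phi-\bar\phi$. For $t>0$, define
$$D_t^+:=\{0<\zeta<t\psi\},\qquad D_t^-:=\{t\psi<\zeta\le0\},\qquad D_t:=D_t^+\cup D_t^-.$$

**Step 1.** We prove that, as $t\downarrow0$,
$$\mathbb P[D_t^+]-\mathbb P[D_t^-]=o(t),\qquad\mathbb E[|\psi|;D_t]=Kt+o(t),\qquad\mathbb E[|\zeta|;D_t]=\tfrac12Kt^2+o(t^2).\tag{3.1}$$
Fix a small $\delta_0>0$. On $D_t\cap\{|\zeta|>\delta_0\}$ we have $|\psi|>\delta_0/t$ and $|\zeta|\le t|\psi|$. Since $\psi\in L^2$, this event contributes only to the remainders.

For integers $i,j\ge0$ with $i+j\le2$,
$$\mathbb E\big[|\zeta|^i|\psi|^j;D_t^\pm,|\zeta|\le\delta_0\big]=t^{i+1}\int_0^{\delta_0/t}s^i\rho(q\pm ts)\int|\psi|^j\mathbf 1_{\{\pm\psi>s\}}\,d\mu_{q\pm ts}\,ds.$$
The fourth moment bound dominates the outer integrand by $C(1\wedge s^{-2})$. By weak convergence and uniform integrability, this integrand converges for almost every $s$. Hence the integral tends to
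$$\frac{\rho(q)}{i+1}\int(\psi^\pm)^{i+j+1}d\mu_q.$$
Since $\int\psi\,d\mu_q=0$, we obtain (3.1). We also obtain $\mathbb E[\psi^2;D_t,|\zeta|\le\delta_0]=O(t)$.

**Step 2.** We prove the upper bounds. Take a feasible portfolio with capital $v+\varepsilon$, and let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the three terms on the right of (2.2). Their sum is at most $\varepsilon$, and
$$\mathbb E[f(Y_T)-f(\hat Y_T)]=\mathbb E[f(G\mathbf 1_A+S)-f(G\mathbf 1_A)]+\mathbb E[\psi(\mathbf 1_A-\mathbf 1_{A_0})]+\bar\phi\,\varepsilon_3/q.\tag{3.2}$$
By Hölder's inequality, the first term is at most $\mathbb E[LS^\gamma]\le C\varepsilon_1^\gamma$.

For the second term, observe that pointwise
$$(t\psi-\zeta)(\mathbf 1_A-\mathbf 1_{A_0})\le(t|\psi|-|\zeta|)\mathbf 1_{D_t}.$$
Fix $K'>K$. By (3.1), the second term is at most $\varepsilon_2/t+K't/2$ for all small $t$. For small $\varepsilon$ it is therefore at most $\sqrt{2K'\varepsilon_2}$. This gives the upper bound in (1).

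For $f(y)=y^\gamma$ we refine the first term. Fix $\delta>0$. On $\{G\mathbf 1_A>\delta\}$, its integrand is at most
$$S^\gamma\wedge(\delta^{\gamma-1}S)\le C_\delta S^{(1+\gamma)/2},$$
whose expectation is $o(\varepsilon^\gamma)$. The complementary event lies in $\{\hat Y_T\le\delta\}\cup(A\triangle A_0)$. Moreover $\mathbb P[A\triangle A_0]\to0$ uniformly over the portfolios, because $\mathbb E[|\zeta|;A\triangle A_0]\le\varepsilon$ and $\mathbb P[\zeta=0]=0$. We apply Hölder's inequality on that event, let $\varepsilon\downarrow0$ and then let $\delta\downarrow0$. This bounds the first term by $b^{1-\gamma}\varepsilon_1^\gamma+o(\varepsilon^\gamma)$. Thus, for $\gamma\le1/2$,
$$\Delta(\varepsilon)\le\max_{0\le s\le\varepsilon}\big\{\sqrt{2Ks}+b^{1-\gamma}(\varepsilon-s)^\gamma\big\}+o(\varepsilon^\gamma).\tag{3.3}$$
The maximum has the asymptotics stated in (2).

**Step 3.** We prove the lower bounds. Consider the two events $D_t^\pm\cap\{|\zeta|\le\delta_0\}$. Since $\mathcal F_T$ is atomless, we can equalize their probabilities by removing an event of probability $o(t)$ from one of them. By Step 1 and the Cauchy–Schwarz inequality, the integral of $|\psi|$ over the removed event is $o(t)$.

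Call the resulting events $\tilde D^\pm$, and set $A:=(A_0\setminus\tilde D^-)\cup\tilde D^+$. Then $\mathbb P[A]=p$. The claim $G\mathbf 1_A$ costs at most $v+Kt^2/2+o(t^2)$ and improves the expected utility by $Kt+o(t)$. A budget $s$ therefore buys a gain $\sqrt{2Ks}+o(\sqrt s)$; if $K=0$, we simply take $A=A_0$. This proves (1).

For (2), we spend the remaining $\varepsilon-s$ on a multiple of $H^{-1/(1-\gamma)}\mathbf 1_{\{G\mathbf 1_A=0\}}$. This adds $(b+o(1))^{1-\gamma}(\varepsilon-s)^\gamma$ and matches (3.3). $\square$

**Remark 3.1.** Take $f(y)=y^\gamma$.

(1) The straddle $G=|X_T-x_*|$ in the one-dimensional Black–Scholes model is the running example of Bouveret (2018). There $\xi$ is proportional to $X_T^{-\lambda}|X_T-x_*|$, where $\lambda$ is the drift divided by the squared volatility. If $0<\lambda<1$, each positive level of $\xi$ is attained at exactly two points. Both are non-critical, and $G$ takes different values at them. So Assumption 2.1 holds and $K>0$ for every $p\in(0,1)$.

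(2) If $\theta$ is constant and $\eta=0$ in Assumption 2.2 (1), then $(\log\xi,\log G)$ is Gaussian and Assumption 2.1 holds in the filtration of $W$. In this case $K>0$ if and only if $\beta$ and $\theta$ are linearly independent.

## 3.2 The logarithmic law for a non-replicable benchmark

Assumption 2.2 is in force from now on. We write $z=\log r$. The key estimates are the following, and they are proved in Appendix A.

**Proposition 3.1.** *There is $\tau_0>0$ with the following properties.*

*(1) For every $\tau\in(0,\tau_0)$, on $\{r>0:z<1/\tau\}$,*
$$h_{rr}(\tau,r)\ge c\,\tau^4\exp\Big(-3z^+-\frac{(z^+)^2}{2\eta^2\tau}\Big).\tag{3.4}$$

*(2) Let $\mathcal Z:=\{(\tau,z):0<\tau<\tau_0,\ 2\eta\sqrt\tau<z<1/\tau\}$. Then, $dt\otimes d\mathbb P$-a.e. on $\{(T-t,\hat Z_t)\in\mathcal Z\}$,*
$$|\hat u_t|\le C(T-t)^{2/5}\big(1+1/\hat Z_t\big).\tag{3.5}$$

**Corollary 3.1.** *All feasible portfolios with capital $v$ have the same terminal value $\hat Y_T$, and $\mathbb P[\hat Y_T>G]>0$.*

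**Proof.** Apply (2.8) with $\varepsilon=0$ and $\vartheta=T-\tau$. By (2.7) and (3.4), we have $R_{T-\tau}=\hat R_{T-\tau}$ on $\{\hat Z_{T-\tau}<1/\tau\}$. Letting $\tau\downarrow0$ gives uniqueness.

Suppose that $\hat R_T\le1$ a.s., and take $t_1<T$ close to $T$. After $t_1$, (3.5) gives $|\hat u|\le1$ while $\hat Z\in[1/2,2]$. If $\hat Z$ reached $1$ during $[t_1,T)$ with positive probability, it would stay in $[1/2,2]$ until $T$ with positive probability. This is excluded, so by continuity $\hat R<e$ on $[t_1,T]$ a.s.

Now change $\mathbb Q$ so that $B$ has a constant drift $\lambda$ after $t_1$. Under the new measure, $e^{-\lambda\eta(t-t_1)}\hat R_t$ is a bounded local martingale on $[t_1,T]$. Hence $\hat R_{t_1}\le e^{-\lambda\eta(T-t_1)}$ for every $\lambda>0$. Thus $\hat R_{t_1}=0$, which contradicts $p>0$. $\square$

For $\pi\in\mathbb R^d$ and $y>0$, set
$$\mathcal L^\pi f(y):=\pi^\top\theta\,yf'(y)+\tfrac12|\pi|^2y^2f''(y),\qquad\mathcal L^*f:=\sup_\pi\mathcal L^\pi f,$$
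and let both vanish at $y=0$. The supremum is attained at the Merton control $\theta/\alpha(y)$, and
$$\mathcal L^*f(y)-\mathcal L^\beta f(y)=\tfrac12y^2|f''(y)|\,\big|\theta/\alpha(y)-\beta\big|^2.\tag{3.6}$$
Let $U(\tau,y)$ be the supremum of $\mathbb E[f(Y_\tau)]$ over all portfolios with capital $y$, without the quantile constraint. The next lemma is proved in Appendix B.

**Lemma 3.1.** *The limits below are taken as $(\tau,y')\to(0,y)$, with $y>0$.*

*(1) We have $f\le U(\tau,\cdot)\le e^{C\tau}f$ and $\limsup\,(U(\tau,y')-f(y'))/\tau\le\mathcal L^*f(y)$.*

*(2) For portfolios with capital $y'$ and $\pi$ in a fixed bounded set, $|\mathbb E[f(Y_\tau)]-f(y')|\le C\tau f(y')$. If in addition $\|\pi-\bar\pi\|_\infty\to0$ for some $\bar\pi\in\mathbb R^d$, then $(\mathbb E[f(Y_\tau)]-f(y'))/\tau\to\mathcal L^{\bar\pi}f(y)$.*

**Theorem 3.2** (Main Result). *Let Assumption 2.2 hold and let $p\in(0,1)$. Then*
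$$\lim_{\varepsilon\downarrow0}\Delta(\varepsilon)\log(1/\varepsilon)=\Gamma<\infty,$$
*with $\Gamma$ given by (1.4). If $\theta/\alpha(y)\ne\beta$ for all $y>0$, then $\Gamma>0$.*

**Proof.** The last assertion follows from Corollary 3.1. Put $\ell:=\log(1/\varepsilon)$.

We call a family of events *negligible* if their probabilities are $O(\ell^{-n})$ for every $n$. Each of $Y$ and $R$ is a non-negative supermartingale under a measure with lognormal density. The maximal inequality and Hölder's inequality therefore give, uniformly over portfolios with capital at most $v+1$,
$$\mathbb E\Big[\sup_tY_t^{\gamma'}\Big]\le C_{\gamma'}\quad(0<\gamma'<1),\qquad\mathbb P\Big[\sup_tZ_t\ge x\Big]\le Ce^{-x/2}.\tag{3.7}$$
By (2.1), negligible events contribute $o(1/\ell)$ to all the expected utilities below, uniformly in the portfolio. Moreover,
$$\sup_tf(\hat Y_t)\cdot\sup_t(\hat Z_t^+)^2\in L^1.\tag{3.8}$$
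In particular $\Gamma<\infty$.

**Step 1.** We define the time at which the surplus frees the manager. Fix $a>0$ and set
$$\vartheta:=\inf\Big\{t:\ T-t\le\ell^{-4}\vee\frac{a(\hat Z_t^+)^2}{2\eta^2\ell}\Big\},\qquad\tau:=T-\vartheta,\qquad z:=\hat Z_\vartheta.$$
For small $\varepsilon$ we have $\vartheta>0$, so the defining inequality is an equality at $\vartheta$. Also $\vartheta\to T$ a.s. Consider the events
$$\Omega_1:=\{\tau>\ell^{-4},\ z\le\ell^{1/10}\},\qquad\Omega_2:=\{\tau=\ell^{-4}\}.$$
By (3.7), the complement of their union is negligible. We have
$$\tau=\frac{az^2}{2\eta^2\ell}\le C\ell^{-4/5}\ \text{ and }\ z>0\ \text{ on }\Omega_1,\qquad z^+\le C\ell^{-3/2}\ \text{ on }\Omega_2.\tag{3.9}$$
Almost every point of $\{\hat Z_T>0\}$ belongs to $\Omega_1$ for all small $\varepsilon$. For a function $g$, write
$$I[g]:=\frac1{2\eta^2}\mathbb E\big[(\hat Z_T^+)^2g(\hat Y_T)\big].$$
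By (3.6), $\Gamma=I[\mathcal L^*f]-I[\mathcal L^\beta f]$.

**Step 2.** We prove that
$$\ell\,\mathbb E\big[f(\hat Y_T)-f(\hat Y_\vartheta);\Omega_1\big]\longrightarrow a\,I[\mathcal L^\beta f].\tag{3.10}$$
Work on $\Omega_1$, where $z/\sqrt\tau$ is a constant multiple of $\sqrt\ell$. After $\vartheta$, and as long as $\hat Z_t\in[z/2,2z]$, the point $(T-t,\hat Z_t)$ lies in $\mathcal Z$. By (3.5) and (3.9), during that time
$$|\hat u_t|\le C\big(\tau^{2/5}+\tau^{-1/10}\ell^{-1/2}\big)\le C\ell^{-1/10}.$$
The drift and volatility of $\hat Z$ are then bounded, and $\tau/z\to0$ uniformly. The exponential martingale inequality bounds the conditional probability of leaving $[z/2,2z]$ before $T$ by $2e^{-cz^2/\tau}\le2e^{-c\ell}$.

Outside a negligible event, $\hat Y$ therefore coincides on $\Omega_1$ with the portfolio that switches to $\pi=\beta$ at the exit time. That portfolio satisfies $|\pi-\beta|\le C\ell^{-1/10}$ on $[\vartheta,T]$. We apply Lemma 3.1 (2) to it, conditionally on $\mathcal F_\vartheta$. Since $\ell\tau=az^2/(2\eta^2)$, dominated convergence and (3.8) give (3.10).

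**Step 3.** Let $a>1$. We show that every feasible portfolio $Y$ with capital $v+\varepsilon$ is close to $\hat Y$ at time $\vartheta$.

On $\Omega_1\cup\Omega_2$ we have $\tau\ge\ell^{-4}$, $z^+\le\ell^{1/10}$ and $(z^+)^2/(2\eta^2\tau)\le\ell/a$. If $|r-\hat R_\vartheta|\le\ell^{-5}$, then $|(\log r)^+-z^+|\le\ell^{-5}$, so for small $\varepsilon$
$$\frac{((\log r)^+)^2}{2\eta^2\tau}\le\frac\ell a+1.$$
By (3.4), $h_{rr}(\tau,\cdot)\ge\varepsilon^{1/a+o(1)}$ on this neighbourhood of $\hat R_\vartheta$, with a deterministic $o(1)$. Combining (2.7), (2.8) and Markov's inequality, we find
$$\mathbb P\big[|R_\vartheta-\hat R_\vartheta|\ge\ell^{-5},\ \Omega_1\cup\Omega_2\big]\le\varepsilon^{1-1/a-o(1)}.\tag{3.11}$$
This event belongs to $\mathcal F_\vartheta$ and is negligible, uniformly in $Y$. We discard it in the next step.

**Step 4.** We prove that $\limsup\ell\Delta(\varepsilon)\le\Gamma$. Keep $a>1$ and $Y$ as in Step 3.

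On $\Omega_1$ we have $\hat R_\vartheta\ge1$, so $Y_\vartheta\le y':=(1+\ell^{-5})\hat Y_\vartheta$. Hence $\mathbb E[f(Y_T)|\mathcal F_\vartheta]\le U(\tau,y')$, while $f(y')\le(1+\ell^{-5})f(\hat Y_\vartheta)$. Lemma 3.1 (1), (3.8) and the reverse Fatou lemma give
$$\ell\,\mathbb E\big[f(Y_T)-f(\hat Y_\vartheta);\Omega_1\big]\le a\,I[\mathcal L^*f]+o(1).\tag{3.12}$$

We turn to $\Omega_2$. By (2.1) and concavity,
$$f(Y_T)\le f(G)\big(R_T\wedge R_T^\gamma\big)+f(G)R_T^{\gamma_0}\mathbf 1_{\{R_T<1\}},\qquad f(\hat Y_T)\ge f(G)(\hat R_T\wedge1).$$
By Hölder's inequality and (2.8), the term containing $R_T^{\gamma_0}$ has expectation $O(\varepsilon^{\gamma_0})$.

Condition on $\mathcal F_\vartheta$. Both $f(G)/f(G_\vartheta)$ and the conditional density of $\mathbb P$ with respect to $\mathbb Q$ are $1+O(\sqrt\tau)=1+O(\ell^{-2})$ in every $L^n$, $n<\infty$. Under $\mathbb Q$, the variable $R_T\wedge R_T^\gamma$ has mean at most $R_\vartheta$ and $L^{1/\gamma}$-norm at most $R_\vartheta^\gamma\le2$. Therefore
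$$\mathbb E\big[f(G)(R_T\wedge R_T^\gamma)\,\big|\,\mathcal F_\vartheta\big]\le f(G_\vartheta)\big(\hat R_\vartheta+C\ell^{-2}\big).$$
On the other hand, $h(\tau,r)\le\Pi(\tau,r)\le(1-r)^++C\sqrt\tau$. Lemma 2.1 and (3.9) then give
$$\mathbb E\big[f(G)(\hat R_T\wedge1)\,\big|\,\mathcal F_\vartheta\big]\ge f(G_\vartheta)\big(1-h(\tau,\hat R_\vartheta)-C\ell^{-2}\big)\ge f(G_\vartheta)\big(\hat R_\vartheta-C\ell^{-3/2}\big).$$
Thus $\mathbb E[f(Y_T)-f(\hat Y_T);\Omega_2]\le o(1/\ell)$.

All these bounds are uniform in $Y$, and $V(v,p)=\mathbb E[f(\hat Y_T)]$ by Corollary 3.1. With (3.10) and (3.12), we obtain $\limsup\ell\Delta(\varepsilon)\le a\Gamma$. We let $a\downarrow1$.

**Step 5.** We construct a portfolio $Y'$ with capital $v$ that earns the announced gain and is almost feasible. Take $a<1$ and $\lambda\in(\sqrt a,1)$.

The portfolio $Y'$ follows $\hat Y$ up to $\vartheta$, and also afterwards outside $\Omega_1$. On $\Omega_1$, from time $\vartheta$, it uses $\pi=\theta/\alpha(\hat Y_\vartheta)$ until its log-ratio $Z'$ falls to $\lambda z$. It then uses $\pi=\beta$.

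As in Step 2, this last switch occurs before $T$ only on a negligible event. Lemma 3.1 (2), dominated convergence and (3.10) give
$$\ell\,\mathbb E\big[f(Y'_T)-f(\hat Y_T)\big]\longrightarrow a\Gamma.\tag{3.13}$$
On $\Omega_1$, failure can occur only after the switch. If the switch occurs at time $T-s$, with $s\le\tau$, the conditional probability of failure is
$$\mathbb P\big[\lambda z+\eta B_s-\eta^2s/2<0\big]\le\exp\Big(-\frac{\lambda^2z^2}{2\eta^2\tau}+\frac z2\Big)\le\exp\Big(-\frac{\lambda^2}{a}\ell+\ell^{1/10}\Big)=o(\varepsilon).$$
The event $F:=\{Y_T'<G\}$ thus satisfies $1-p\le\mathbb P[F]\le1-p+o(\varepsilon)$. The lower bound holds because $h(T,v)=1-p$.

**Step 6.** We use the surplus to restore feasibility. Fix $\varepsilon$ and a small $s>0$. Place $\varepsilon$ in a second account, which holds the tracking portfolio until $T-s$, so that $M\equiv\varepsilon$ up to that time.

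Let $D_s$ be the event that $k^\top(\tilde W_T-\tilde W_{T-s})$ exceeds an $\mathcal F_{T-s}$-measurable threshold, chosen so that
$$\mathbb Q[D_s|\mathcal F_{T-s}]=1\wedge(\varepsilon\mathcal E_{T-s}/2).$$
The account can then achieve $M_T\ge2\mathcal E_{T-s}^{-1}\mathbf 1_{D_s}$. It covers $G$ by itself on $D_s\cap\{2\mathcal E_T\ge\mathcal E_{T-s}\}$.

Let $s\downarrow0$. Then $\mathbb P[2\mathcal E_T<\mathcal E_{T-s}]\to0$, and $\mathbb P[F|\mathcal F_{T-s}]\to\mathbf 1_F$ in $L^1$. The conditional probabilities of $D_s$ under $\mathbb P$ and $\mathbb Q$ differ by $O(\sqrt s)$. Consequently
$$\mathbb P\big[F\cap D_s\cap\{2\mathcal E_T\ge\mathcal E_{T-s}\}\big]\longrightarrow\mathbb E\big[1\wedge(\varepsilon\mathcal E_T/2);F\big]\ge c\varepsilon.$$
The last inequality holds because $\mathbb P[F]\ge1-p$ and $\mathcal E_T>0$ has a fixed law.

For small $\varepsilon$, and then small $s$, the sum of the two accounts is therefore feasible. It has capital $v+\varepsilon$ and dominates $Y'$. By (3.13), $\liminf\ell\Delta(\varepsilon)\ge a\Gamma$. We conclude by letting $a\uparrow1$. $\square$

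**Remark 3.2.** (1) For $f(y)=y^\gamma$, the constant is
$$\Gamma=\frac{\gamma\,|\theta-(1-\gamma)\beta|^2}{4(1-\gamma)\eta^2}\ \mathbb E\Big[\hat Y_T^\gamma\log^2(\hat Y_T/G);\hat Y_T>G\Big].$$
It vanishes if and only if the tracking portfolio is the Merton portfolio.

(2) When $\Gamma>0$, the function $V(\cdot,p)$ is right-continuous at $v(p)$ but satisfies no Hölder condition there. This holds for every $\eta>0$, however small. For $\eta=0$ and power utility, Theorem 3.1 gives instead $\Delta(\varepsilon)=O(\varepsilon^{\gamma\wedge1/2})$.

# A Proof of the Estimates on the Minimal Shortfall

We prove Proposition 3.1. Throughout, $\tau<\tau_0$ with $\tau_0$ small, and
$$\sigma:=\eta\sqrt\tau\le1,\qquad\omega:=\tau^{2/5},\qquad x:=z/\sigma-\sigma/2,\qquad\bar W:=k^\top\tilde W_\tau/|k|.$$
We have $\Pi(\tau,r)=\int_0^\infty(1-e^{-\sigma s})\varphi(x+s)\,ds$. For $z\ge0$ and $a\ge0$, this gives
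$$\frac{c\,\sigma\varphi(x)}{(2+x)^2}\le\Pi(\tau,r)\le\mathbb P[r\mathcal E_\tau<1]\le C\varphi(x),\qquad\Pi(\tau,re^a)\le e^{-xa/\sigma}\Pi(\tau,r).\tag{A.1}$$
The first inequality follows by restricting the integral to $s\le1/(2+x)$.

For $\lambda\in[1,2]$, let $\mathbb P^\lambda$ have density $\exp(\lambda|k|\bar W-\lambda^2|k|^2\tau/2)$ with respect to $\mathbb Q$ on $\mathcal F_\tau$. Thus $\mathbb P^1=\mathbb P$. Let $h^\lambda$ be the value (2.4) computed under $\mathbb P^\lambda$, which amounts to replacing $k$ by $\lambda k$. We still have $h^\lambda\le\Pi$, and the infimum is still attained.

The first lemma shows that trading barely reduces the shortfall of a manager who is ahead of the benchmark.

**Lemma A.1.** *Let $0\le z\le1/\tau$ and $\lambda\in[1,2]$. For every portfolio with $R_0=r$, the shortfall $S:=(1-R_\tau)^+$ satisfies*
$$\mathbb E^\lambda[S;\bar W\ge-\omega]\ge(1-C\omega)\Pi(\tau,r).\tag{A.2}$$
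*Moreover,*
$$-rh_r\ge c\,z\,\Pi/\tau\quad\text{if }2\sigma\le z\le1/\tau,\qquad-h_r\ge c\quad\text{if }z\le2\sigma.\tag{A.3}$$

**Proof.** Under $\mathbb Q$, the process $\tilde W$ remains a Brownian motion when the whole path of $B$ is added to the initial $\sigma$-field. Hence $\mathbb E^{\mathbb Q}[R_\tau|B]\le r\mathcal E_\tau$, and
$$\mathbb E^{\mathbb Q}\big[S\mathbf 1_{\{\bar W\ge-\omega\}}\,\big|\,B\big]\ge1-r\mathcal E_\tau-e^{-\omega^2/(2\tau)}.$$
We integrate this over $\{r\mathcal E_\tau<1\}$. By (A.1), that event has probability at most $C\tau^{-4}\Pi$, and $\tau^{-4}e^{-\omega^2/(2\tau)}\le C\omega$. The density of $\mathbb P^\lambda$ is at least $1-C\omega$ on $\{\bar W\ge-\omega\}$. This proves (A.2), and in particular $h\ge(1-C\omega)\Pi$.

Suppose $2\sigma\le z\le1/\tau$, so that $x\ge z/(2\sigma)\ge1$. Take $a:=\sigma/x\le1$. By convexity and (A.1),
$$-rh_r(\tau,r)\ge\frac{h(\tau,r)-h(\tau,re^a)}{e^a-1}\ge\frac{(1-C\omega-e^{-1})\,\Pi(\tau,r)}{2a}\ge\frac{c\,z\,\Pi(\tau,r)}\tau.$$
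At $z=2\sigma$, the right-hand side is bounded below by a positive constant, by (A.1). The bound for smaller $z$ follows from convexity. $\square$

Define $\Lambda:=C\omega(1+z)\Pi/\tau$ on $\mathcal Z$, and $\Lambda:=C/\sqrt\tau$ elsewhere, with $C$ large. In the sense of distributions, set
$$\mathcal A^uh:=-h_\tau+\tfrac12(\eta^2+|u|^2)r^2h_{rr}+u^\top k\,rh_r,\qquad u\in\mathbb R^d.$$
Since $rh_r=h_z$ and $r^2h_{rr}=h_{zz}-h_z$, these operators have constant coefficients in the variables $(\tau,z)$.

**Lemma A.2.** *On $(0,\tau_0)\times(0,\infty)$, we have $\mathcal A^uh\ge0$ for every $u\in\mathbb R^d$, and $\mathcal A^0h\le\Lambda$.*

**Proof.** The first assertion is the submartingale property of Lemma 2.1 for the constant control $u$, integrated against a non-negative test function.

For the second, let $0<s\le\tau$ and $\lambda:=\sqrt{1+s/\tau}$. By (2.5), the problem with horizon $\tau+s$ and parameters $(k,\eta)$ has the same value as the problem with horizon $\tau$ and parameters $(\lambda k,\lambda\eta)$. In the latter, write the non-traded noise as
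$$\lambda\eta B=\eta B'+\eta\sqrt{s/\tau}\,B'',$$
where $B'$ and $B''$ are independent Brownian motions, independent of $W$. For almost every fixed path of $B''$, an admissible control is admissible in the filtration of $(W,B')$. That path enters the terminal ratio through a constant factor, whose law is that of $\mathcal E_s$. Conditioning on $B''$ therefore gives
$$h(\tau+s,r)\ge\mathbb E\big[h^\lambda(\tau,r\mathcal E_s)\big].\tag{A.4}$$

We now compare $h^\lambda$ with $h$. Let $S\in[0,1]$ be an optimal shortfall for $h^\lambda(\tau,r)$. We have $d\mathbb P/d\mathbb P^\lambda=e^X$, with $X:=-(\lambda-1)|k|\bar W+|k|^2s/2$. Since $e^X-1\le X+X^2e^{|X|}$,
$$h(\tau,r)-h^\lambda(\tau,r)\le\mathbb E^\lambda[S(e^X-1)]\le C\frac s\tau\,\mathbb E^\lambda\big[S(\bar W^-+\tau)\big]+C\frac{s^2}{\tau^2}.\tag{A.5}$$
The last expectation is always at most $C\sqrt\tau$.

On $\mathcal Z$ we can do better. Since $\mathbb E^\lambda[S]\le\Pi$, (A.2) implies $\mathbb E^\lambda[S;\bar W<-\omega]\le C\omega\Pi$. Splitting $\bar W^-$ at $\omega$ and at $w:=2(1+z)/\eta$, we obtain
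$$\mathbb E^\lambda[S\bar W^-]\le\omega\Pi+Cw\omega\Pi+\sqrt\tau\,\varphi\big(2(1+z)/\sigma\big)\le C\omega(1+z)\Pi.$$
Here we used that $\bar W$ has a positive mean under $\mathbb P^\lambda$. The Gaussian term is absorbed by (A.1), because $0\le x\le(1+z)/\sigma$.

Hence $h^\lambda\ge h-s\Lambda-Cs^2/\tau^2$ for all $r$. Inserting this into (A.4) gives
$$\frac1s\Big(\mathbb E[h(\tau,r\mathcal E_s)]-h(\tau+s,r)\Big)\le\mathbb E[\Lambda(\tau,r\mathcal E_s)]+C\frac s{\tau^2}.$$
We integrate against a non-negative test function and let $s\downarrow0$. Since $\Lambda$ is bounded when $\tau$ stays away from zero, we obtain $\mathcal A^0h\le\Lambda$. $\square$

**Proof of Proposition 3.1.**

**Step 1.** We prove (3.4). By Lemma A.2, for every $u\in\mathbb R^d$,
$$\tfrac12|u|^2r^2h_{rr}\ge-\Lambda-u^\top k\,rh_r.$$
The left-hand side is a non-negative measure and the right-hand side is a locally bounded function. So the inequality holds almost everywhere with $h_{rr}$ replaced by the density of its absolutely continuous part. It holds simultaneously for all rational $u$, and hence for all $u$.

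Where $h_r\ne0$, we choose $u$ in the direction of $k$ with $|u|=2\Lambda/(|k|\,r|h_r|)$. This yields
$$h_{rr}\ge\frac{|k|^2h_r^2}{2\Lambda}.\tag{A.6}$$
For $z\le2\sigma$, (A.3) gives $h_{rr}\ge c\sqrt\tau$. On $\mathcal Z$, (A.3) and (A.1) give
$$h_{rr}\ge\frac{c\,z^2\,\Pi}{r^2\tau\omega(1+z)}\ge c\,e^{-3z}\,\Pi\ge c\,\tau^4e^{-3z-z^2/(2\sigma^2)}.$$
Thus (3.4) holds for almost every $\tau$. Since $h$ and the lower bound are continuous, it holds for every $\tau$.

**Step 2.** We prove (3.5). By (A.3), $\Lambda\le C\omega(1+1/z)|h_z|$ on $\mathcal Z$. So (A.6) implies
$$r^2h_{rr}\ge\frac{2|k|}{\bar u}\,(-h_z)\quad\text{on }\mathcal Z,\qquad\text{where }\bar u(\tau,z):=C\omega(1+1/z).\tag{A.7}$$
Take an open rectangle $O$ with compact closure in $\mathcal Z$, and a constant $u_O>\sup_O\bar u$. Let $h^{(n)}$ be mollifications of $h$ in the variables $(\tau,z)$. Linear inequalities with constant coefficients are preserved by mollification. For large $n$ we therefore have, on $O$,
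$$\mathcal A^uh^{(n)}\ge0\ \text{ for all }u,\qquad r^2h^{(n)}_{rr}\ge\frac{2|k|}{u_O}\big(-h^{(n)}_z\big),\qquad-h^{(n)}_z\ge c_O>0.$$
The first inequality at $u=0$, together with the second, gives $\mathcal A^uh^{(n)}\ge(-h_z^{(n)})|k||u|(|u|/u_O-1)$. Hence
$$\mathcal A^uh^{(n)}\ge c_O|k|\,|u|\,\big(|u|/u_O-1\big)^+.$$

Fix a rational time $t_1$. On the event $E:=\{(T-t_1,\hat Z_{t_1})\in O\}$, let $t_2$ be the next exit time from $O$. Itô's formula and localization give
$$c_O|k|\,\mathbb E\Big[\int_{t_1}^{t_2}|\hat u_t|\Big(\frac{|\hat u_t|}{u_O}-1\Big)^+dt;E\Big]\le\mathbb E\big[h^{(n)}(T-t_2,\hat R_{t_2})-h^{(n)}(T-t_1,\hat R_{t_1});E\big].$$
The right-hand side tends to zero, because $h^{(n)}\to h$ uniformly on the closure of $O$ and $h(T-t,\hat R_t)$ is a martingale. As $t_1$ is arbitrary, $|\hat u|\le u_O$ almost everywhere while the process is in $O$. We obtain (3.5) by covering $\mathcal Z$ with countably many rectangles on which $u_O\le2\bar u$. $\square$

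# B Proof of the Short-Horizon Expansions

We prove Lemma 3.1. By (2.1), $yf'(y)\le\gamma f(y)$. Hence $0\le\mathcal L^*f\le Cf$, and $|\mathcal L^\pi f|\le Cf$ for $\pi$ in a bounded set.

For (2), Itô's formula gives
$$\mathbb E[f(Y_\tau)]-f(y')=\int_0^\tau\mathbb E[\mathcal L^{\pi_s}f(Y_s)]\,ds.$$
Both claims follow, since $Y_s/y'\to1$ in every $L^n$, $n<\infty$, uniformly over $s\le\tau$ and over controls in a bounded set.

For (1), Itô's formula, localization and Fatou's lemma show that $e^{-Ct}f(Y_t)$ is a supermartingale for every portfolio, and that
$$\mathbb E[f(Y_\tau)]-f(y')\le\int_0^\tau\mathbb E[\mathcal L^*f(Y_s)]\,ds.\tag{B.1}$$
The supermartingale property and the choice $\nu=0$ give the bounds on $U$.

For the upper limit, it is enough to consider portfolios with $\mathbb E[f(Y_\tau)]\ge f(y')$. Take a sequence $Y^n$ of them, with $(\tau_n,y_n)\to(0,y)$. Take any $s_n\le\tau_n$, and set $X_n:=Y^n_{s_n}$. By the supermartingale property,
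$$\mathbb E[f(X_n)]\ge e^{-C\tau_n}f(y_n).$$
Let $\mathbb Q'$ be the measure under which $W_t+\theta t$ and $B$ are independent Brownian motions. Then $\mathbb E^{\mathbb Q'}[X_n]\le y_n$, so $f(X_n)$ is bounded in $L^{1/\gamma}(\mathbb Q')$. The density of $\mathbb P$ with respect to $\mathbb Q'$ on $\mathcal F_{s_n}$ tends to $1$ in $L^{1/(1-\gamma)}(\mathbb Q')$. It follows that
$$\limsup_n\mathbb E^{\mathbb Q'}\big[f(y)+f'(y)(X_n-y)-f(X_n)\big]\le0.$$
By strict concavity, the integrand is non-negative, and it is bounded away from zero when $X_n$ is outside any given neighbourhood of $y$. Thus $X_n\to y$ in probability. Uniform integrability then gives $\mathbb E[\mathcal L^*f(X_n)]\to\mathcal L^*f(y)$. Since the times $s_n$ were arbitrary, (B.1) proves the claim. $\square$
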